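# An Area Law for the Region-Dividing Approach to Robust Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

The region-dividing approach replaces a robust semidefinite programming problem, polynomial in parameters that range over a polytope, by dilated matrix inequalities at the vertices of subregions. Its known error bound is proportional to the maximum radius of the subregions. This paper shows that the governing quantity is the largest area of a projection of a subregion onto a coordinate plane. For a strictly feasible problem with bounded level sets, the error is at most a constant times this area once the area is small, whatever the shapes and diameters of the subregions. With two or more parameters, the reverse inequality holds for every division on a nonempty open set of problems. With exactly two parameters, the best asymptotic trade-off between error and number of subregions is determined among divisions of vanishing radius. It is given by a curvature-type integral and is attained by hexagonal divisions. A family of examples shows that strips, whose radius does not vanish, can outperform all such divisions by an arbitrarily large factor.

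**Keywords:** robust semidefinite programming, linear matrix inequalities, matrix dilation, conservatism, matrix convex sets, Löwner ellipse.

## 1. Introduction

Robust semidefinite programming (robust SDP) asks for a decision that satisfies a linear matrix inequality (LMI) for all values of some uncertain parameters [1, 4]. Since this is intractable in general, one solves a conservative approximation. For polynomial parameter dependence, the conservatism can be reduced by raising the degree of a certificate [20] or by dividing the parameter region.

The region-dividing approach of Emoto–Oishi [5] takes the second route. It uses matrix dilation [3], with one constant multiplier on each subregion. Oishi [15] proved that its error is at most proportional to the maximum radius of the division, and derived from this an algorithm that reduces radii. The approach was later extended to sparse problems [17], to functional variables [16], and to sum-of-squares certificates [11]. See [21] for a recent grid-based implementation of related ideas.

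An upper bound of this kind leaves two questions open. (i) Does the radius have to be small at all, and if not, which geometric quantity governs the error? (ii) What does the best division for a given problem look like?

We answer the first question by an *area law*. Let $\overline{\mathrm{area}}\,\Delta$ be the largest area of a projection of a subregion of a division $\Delta$ onto a coordinate plane. For a strictly feasible problem with bounded level sets, the error is $O(\overline{\mathrm{area}}\,\Delta)$ as this quantity tends to zero (Theorem 6). No condition is placed on shapes, orientations, or diameters. In particular, the error is of second order in the radius. With at least two parameters, the bound can be reversed for all divisions on an open set of problems (Theorem 9).

We answer the second question for two parameters, under the same assumption on the problem, among divisions of vanishing radius. The best asymptotic error with $J$ subregions is $(\Lambda/(6\sqrt3)+o(1))/J$, where $\Lambda\ge0$ is given by an explicit formula (Theorem 13). Without the restriction on the radius, one can sometimes do much better (Example 14).

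Our starting point is that the dilated LMI tests the constraint against noncommuting matrix values of the parameters. Interpretations of this type are known for other relaxations [9, 14], and the matrix tuples that occur form the minimal matrix convex set of [2, 7]. Commutators were bounded by areas by Putnam [19] and Gevorgyan [8]. Our main estimate, Proposition 5, resembles the sharp Gårding inequality [13], with area in the role of the small parameter. Its difficulty lies in thin subregions near the boundary of the parameter region. We handle them by a random decomposition reminiscent of the rank-one reduction in [18]. The hexagon argument in Lemma 10 is due to Fejes Tóth [6].

Section 2 describes the approach and its matrix interpretation. Sections 3 and 4 give the upper and lower bounds. Section 5 treats optimal divisions, Section 6 gives examples, and Section 7 concludes.

We write $\|\cdot\|$ for the spectral norm of a matrix, $^*$ for the conjugate transpose, $\mathrm i$ for the imaginary unit, $[A,B]=AB-BA$, and $t_+=\max\{t,0\}$. For a planar convex polygon $K$, the symbol $|K|$ denotes its area. The symbol $\operatorname{ell}K$ denotes the area of its Löwner ellipse, that is, the smallest ellipse containing it.

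## 2. The Region-Dividing Approach

### 2.1. The problem and its approximation

We consider
$$P:\quad\text{minimize } c^{\mathrm T}x\quad\text{subject to } E(x)\succeq O,\quad F(x,\theta)\succeq O\quad(\forall\theta\in\Theta).$$
Here $0\ne c\in\mathbb R^n$, and $\Theta\subset\mathbb R^p$ is a convex polytope with nonempty interior. The real symmetric matrices $E$ and $F$ are affine in $x$. The $m\times m$ matrix $F$ has the form $F(x,\theta)=\sum_\alpha F_\alpha(x)\theta^\alpha$ with $0\le\alpha_i\le d_i$. We use the same hypothesis as [15].

**Assumption 1.** (a) Some $x$ is *strictly feasible*, that is, $E(x)\succ O$ and $F(x,\theta)\succ O$ on $\Theta$. (b) Every level set of $c^{\mathrm T}x$ in the feasible region is bounded. □

Let $G(x)$ be the block matrix, indexed by the exponents $\alpha$, whose $(0,0)$ block is $2F_0(x)$. For $\alpha\neq0$, its $(0,\alpha)$ and $(\alpha,0)$ blocks are $F_\alpha(x)$. All its other blocks are zero.

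Let $H(\theta)$ have one block column for each $\alpha\ne0$. This column has $I_m$ in block row $\alpha$, has $-\theta_iI_m$ in block row $\alpha-e_i$, and is zero elsewhere. Here $i=i(\alpha)$ is the largest index with $\alpha_i>0$. These are the matrices of [15].

We say that $x$ is *accepted* on a convex polytope $K\subset\Theta$ if a single matrix $W$ satisfies
$$G(x)+H(\theta)W^{\mathrm T}+WH(\theta)^{\mathrm T}\succeq O\tag{1}$$
at every vertex $\theta$ of $K$.

A *division* $\Delta$ is a finite family of convex polytopes, called subregions, that have nonempty disjoint interiors and whose union is $\Theta$. Their number is $J(\Delta)$. The approximate problem $P(\Delta)$ minimizes $c^{\mathrm T}x$ over those $x$ that satisfy $E(x)\succeq O$ and are accepted on every subregion. Its error is
$$e(\Delta):=\inf P(\Delta)-\min P\in[0,\infty].$$

Let $\operatorname{area}K$ be the largest area of the projection of $K$ onto a plane $(\theta_i,\theta_k)$ with $i<k$. We set it to zero if $p=1$. Finally, put $\overline{\mathrm{area}}\,\Delta:=\max_{K\in\Delta}\operatorname{area}K$.

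### 2.2. Matrix-valued parameters

Let $\mathcal W(K)$ consist of the tuples $A=(A_1,\dots,A_p)$ of real symmetric matrices, of any size, that have the form
$$A_i=\sum_{q=1}^Q\theta_i^{(q)}R_q,\qquad\theta^{(q)}\in K,\quad R_q\succeq O,\quad\sum_qR_q=I.\tag{2}$$
Note that $\|\sum_qy_qR_q\|\le\max_q|y_q|$ for all complex numbers $y_q$.

Put $A^\alpha:=A_p^{\alpha_p}\cdots A_1^{\alpha_1}$ and $\operatorname{sym}X:=(X+X^{\mathrm T})/2$. For a symmetric matrix polynomial $F=\sum F_\alpha\theta^\alpha$, define
$$F(A):=\sum_\alpha F_\alpha\otimes\operatorname{sym}A^\alpha .$$
For a vector polynomial $u$, define $u(A):=\sum u_\alpha\otimes A^\alpha$. Both substitutions are compatible with translation of $\theta$.

**Proposition 2.** *If $x$ is accepted on $K$, then $F(x,A)\succeq O$ for all $A\in\mathcal W(K)$. If $F(x,A)\succ O$ for all $A\in\mathcal W(K)$, then $x$ is accepted on $K$.*

*Proof.* Let $L(\theta)$ be the left-hand side of (1). It is affine in $\theta$, so acceptance gives $\sum_qL(\theta^{(q)})\otimes R_q\succeq O$. Let $M$ be the block column with blocks $I_m\otimes A^\alpha$. Since $A^\alpha=A_{i(\alpha)}A^{\alpha-e_{i(\alpha)}}$, multiplication by $M^{\mathrm T}$ and $M$ removes the terms containing $W$. What remains is $2F(x,A)\succeq O$.

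Suppose now that $x$ is not accepted, and let $\theta^{(q)}$ be the vertices of $K$. By separation, there are $Y_q\succeq O$, not all zero, such that
$$\sum_qH(\theta^{(q)})^{\mathrm T}Y_q=O,\qquad\sum_q\operatorname{tr}G(x)Y_q\le0.$$
Write $\sum Y_q=ZZ^{\mathrm T}$ with $Z$ of full column rank. Then $Y_q=ZR_qZ^{\mathrm T}$ with $R_q\succeq O$ and $\sum R_q=I$. Define $A$ by (2).

The first relation says that the block rows of $Z$ satisfy $Z_\alpha=Z_{\alpha-e_{i(\alpha)}}A_{i(\alpha)}$. Hence $Z_\alpha=Z_0(A^\alpha)^{\mathrm T}$, and $Z_0\ne O$. The second relation becomes $z^{\mathrm T}F(x,A)z\le0$, where $z$ stacks the rows of $Z_0$. □

We will use the following form of John's theorem [12]. If the Löwner ellipse of $K$ is the unit disc, then there are unit vectors $\theta^{(q)}\in K$ and weights $\lambda_q>0$ with
$$\sum\lambda_q=1,\qquad\sum\lambda_q\theta^{(q)}=0,\qquad\sum\lambda_q\theta^{(q)}\theta^{(q)\mathrm T}=I/2.$$
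Moreover, $|K|\le\operatorname{ell}K\le4|K|$.

**Lemma 3.** *For a convex polygon $K\subset\mathbb R^2$ with nonempty interior,*
$$\max_{A\in\mathcal W(K)}\|[A_1,A_2]\|=\frac{\operatorname{ell}K}{2\pi}.$$

*Proof.* An invertible affine map multiplies both sides by the same factor, so let the Löwner ellipse be the unit disc. Then $Z=A_1+\mathrm iA_2$ is a contraction. Thus $2\mathrm i[A_1,A_2]=Z^*Z-ZZ^*$ has norm at most one.

For equality, take John's points and weights and put
$$R_q=\lambda_q\begin{bmatrix}1+\theta_1^{(q)}&\theta_2^{(q)}\\ \theta_2^{(q)}&1-\theta_1^{(q)}\end{bmatrix}.$$
This gives $A_1=\frac12\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $A_2=\frac12\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, whose commutator has norm $1/2$. □

## 3. An Upper Bound in Terms of Area

The constraint holds at commuting tuples, and $A$ commutes when the points $\theta^{(q)}$ lie on a line. We therefore represent nearly collinear points as an average of collinear ones with small variance. This is first done in an orthant.

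Call a matrix *collinear* if its columns lie on one affine line. Let $\|\cdot\|_\infty$ denote the largest absolute value of an entry or of a function.

**Lemma 4.** *For each $s$, there is a constant $\kappa$ with the following property. Let $y$ be an entrywise nonnegative $s\times Q$ matrix such that*
$$|y_{iq}-(1-t_q)a_i-t_qb_i|\le\eta\qquad\text{for all }i,q,$$
*where $a_i,b_i\ge0$, $t_q\in[0,1]$, $|a_i-b_i|\le w$, and $0<\eta\le w$. Then there is a random nonnegative collinear matrix $Y$, taking finitely many values, such that*
$$\mathbb EY=y,\qquad\|Y-y\|_\infty\le\kappa w,\qquad\mathbb E\|Y-y\|_\infty^2\le\kappa w\eta.$$

*Proof.* Implied constants depend only on $s$.

*Step 1: a lower approximation of $y$.* For $0\le\delta\le1/4$ and $t\in[0,1]$, put
$$u_\delta(t):=\min\Big\{\frac{(t-\delta)_+}{1-2\delta},\,1\Big\}.$$
Then $u_\delta(1-t)=1-u_\delta(t)$ and $\|u_\delta-u_{\delta'}\|_\infty\le2|\delta-\delta'|$. For a function $\tau$, let $\tau^{(i)}$ mean $\tau$ if $b_i\ge a_i$, and $1-\tau$ otherwise.

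Put $\beta_i:=|a_i-b_i|$ and $f_i:=(\min\{a_i,b_i\}-\eta)_+$. Call $i$ *steep* if $\beta_i\ge4\eta$, and in that case put $\delta_i:=\eta/\beta_i$. Define
$$\bar y_{iq}:=\begin{cases}f_i+(\beta_i-2\eta)\,u_{\delta_i}^{(i)}(t_q)&\text{if $i$ is steep},\\ f_i&\text{otherwise}.\end{cases}$$
Write $t'=u_0^{(i)}(t_q)$. For steep $i$, the added term lies between $\beta_it'-2\eta$ and $(\beta_it'-\eta)_+$. For every $i$, the hypotheses give
$$f_i+(\beta_it'-\eta)_+\le y_{iq}\le f_i+\beta_it'+2\eta.$$
Hence
$$0\le y_{iq}-\bar y_{iq}\le6\eta.\tag{3}$$

*Step 2: a representation of $\bar y$.* Let $0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon_r$ list zero and the distinct values of the $\delta_i$. Put
$$\psi(\delta):=\frac{1-2\delta}{1+\delta^2w/\eta},\qquad\psi_k:=\psi(\varepsilon_k),\qquad\psi_{r+1}:=0.$$
The numbers $\lambda_k:=\psi_k-\psi_{k+1}$, $0\le k\le r$, are positive and sum to one. Define
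$$\tau_k:=\frac{\psi_ku_{\varepsilon_k}-\psi_{k+1}u_{\varepsilon_{k+1}}}{\lambda_k}\quad(k<r),\qquad\tau_r:=u_{\varepsilon_r}.$$
The function
$$\psi(\delta)u_\delta(t)=\min\Big\{\frac{(t-\delta)_+}{1+\delta^2w/\eta},\,\psi(\delta)\Big\}$$
is nonincreasing in $\delta$. Replacing $t$ by $1-t$ shows the same for $\psi(\delta)(1-u_\delta(t))$. Therefore $0\le\tau_k\le1$.

Choose $k$ with probability $\lambda_k$. Put $\xi_i:=(\beta_i-2\eta)/\psi(\delta_i)$ if $i$ is steep and $\delta_i\le\varepsilon_k$, and put $\xi_i:=0$ otherwise. The matrix
$$\bar Y_{iq}:=f_i+\xi_i\tau_k^{(i)}(t_q)$$
is nonnegative and collinear. The telescoping sums $\sum_{k\ge l}\lambda_k=\psi_l$ and $\sum_{k\ge l}\lambda_k\tau_k=\psi_lu_{\varepsilon_l}$ give $\mathbb E\bar Y=\bar y$.

We next estimate the variance. For steep $i$, we have $0\le\xi_i\le3w$, $\mathbb E\xi_i=\beta_i-2\eta$, and
$$\operatorname{Var}\xi_i\le\beta_i^2\Big(\frac1{\psi(\delta_i)}-1\Big)\le\beta_i^2\Big(4\delta_i+\frac{2\delta_i^2w}\eta\Big)\le6w\eta.$$
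For every $k$, we have $\lambda_k\|u_{\varepsilon_k}-u_0\|_\infty^2\le4\psi_k\varepsilon_k^2\le4\eta/w$. For $k<r$, we also have $\tau_k-u_{\varepsilon_k}=\psi_{k+1}(u_{\varepsilon_k}-u_{\varepsilon_{k+1}})/\lambda_k$ and
$$\lambda_k=\psi_k\psi_{k+1}\Big(\frac1{\psi_{k+1}}-\frac1{\psi_k}\Big)\ge\psi_{k+1}^2(\varepsilon_{k+1}-\varepsilon_k)^2\,\frac w\eta.$$
Thus $\lambda_k\|\tau_k-u_{\varepsilon_k}\|_\infty^2\le4\eta/w$. Summing over $k$ yields $\mathbb E\|\tau_k-u_0\|_\infty^2=O(\eta/w)$.

Non-steep rows of $\bar Y-\bar y$ are zero. A steep row consists of the values at the $t_q$ of
$$\xi_i(\tau_k^{(i)}-u_0^{(i)})+(\xi_i-\mathbb E\xi_i)u_0^{(i)}+(\beta_i-2\eta)(u_0^{(i)}-u_{\delta_i}^{(i)}),$$
and the last term is at most $2\eta$ in magnitude. Hence $\|\bar Y-\bar y\|_\infty=O(w)$ and $\mathbb E\|\bar Y-\bar y\|_\infty^2=O(w\eta)$.

*Step 3: the remainder.* Put $y':=\bar y+(w/\eta)(y-\bar y)$. By (3), $f_i\le y'_{iq}\le f_i+7w$. Let $Y^i$ have the entries $f_i+s(y'_{iq}-f_i)$ in row $i$, and the constant entry $f_l$ in each other row $l$. The matrices $Y^1,\dots,Y^s$ are nonnegative, collinear, and within $O(w)$ of $y$. Their average is $y'$.

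Let $Y$ equal $\bar Y$ with probability $1-\eta/w$, and equal each $Y^i$ with probability $\eta/(sw)$. It has all the required properties. □

The lemma yields the key estimate. We write $\|F\|_1:=\sum_\alpha\|F_\alpha\|$.

**Proposition 5.** *There is a constant $\gamma$, depending only on $\Theta$ and $d_1,\dots,d_p$, with the following property. Let $F$ be a symmetric matrix polynomial, of degree at most $d_i$ in $\theta_i$, that is positive semidefinite on $\Theta$. Then, for every convex polytope $K\subset\Theta$ and every $A\in\mathcal W(K)$,*
$$F(A)\succeq-\gamma\,\|F\|_1\,(\operatorname{area}K)\,I.$$

*Proof.* Let $\theta',\theta''\in K$ realize the Euclidean diameter $w_1$ of $K$. Let $w_2\le w_1$ be the largest distance from a point of $K$ to the segment $[\theta',\theta'']$. The orthogonal projection of $K$ onto the line through $\theta'$ and $\theta''$ is this segment, so $K$ contains a triangle of area $w_1w_2/2$. The squared area of a triangle is the sum of the squared areas of its coordinate projections. Hence
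$$w_1w_2\le2p\operatorname{area}K.\tag{4}$$

Let the columns of $V$ be the $s$ vertices of $\Theta$, and let $\Sigma\subset\mathbb R^s$ be the standard simplex. Hoffman's error bound [10] gives a constant $h=h(\Theta)>0$ as follows: for $y\in\Sigma$ and $\theta\in\Theta$, some $y'\in\Sigma$ satisfies $Vy'=\theta$ and $\|y'-y\|_\infty\le h\|\theta-Vy\|_2$.

Lift $\theta'$ and $\theta''$ to $a,b\in\Sigma$ with $\|a-b\|_\infty\le w:=hw_1$. Then lift each point $\theta^{(q)}$ of (2) to a point of $\Sigma$ within $\eta:=hw_2$ of the segment $[a,b]$. Let $y$ be the matrix having these lifts as columns. If $\eta>0$, take $Y$ from Lemma 4. If $\eta=0$, take $Y=y$.

For any $s\times Q$ matrix $Z$, put $B_l:=\sum_qZ_{lq}R_q$ and $(VB)_i:=\sum_lV_{il}B_l$. With $d:=\sum d_i$ and $|\alpha|:=\sum\alpha_i$, define
$$\Phi(Z):=\sum_\alpha F_\alpha\otimes\operatorname{sym}\Big((VB)^\alpha\Big(\sum_lB_l\Big)^{d-|\alpha|}\Big).$$
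Then $\Phi(y)=F(A)$.

If $Z$ is nonnegative and collinear, the $B_l$ are positive semidefinite and are affine functions of a single symmetric matrix. Simultaneous diagonalization reduces $\Phi(Z)$ to a direct sum of nonnegative multiples of values of $F$ on $\Theta$. Hence $\Phi(Y)\succeq O$.

Finally, $\|B_l\|\le\|Z\|_\infty$, and $\|Y\|_\infty$ is bounded in terms of $\Theta$. Therefore $\Phi(Y)$ differs from its affine Taylor approximation at $y$ by at most $C\|F\|_1\|Y-y\|_\infty^2$, where $C$ depends only on $\Theta$ and the degrees. Taking expectations removes the linear term and gives
$$O\preceq\mathbb E\Phi(Y)\preceq F(A)+C\kappa\|F\|_1w\eta\,I.$$
The claim follows from (4). □

**Theorem 6.** *Suppose that Assumption 1 holds. Let $\hat x$ be optimal for $P$, and let $x^0$ be strictly feasible, with $F(x^0,\theta)\succeq\mu I$ on $\Theta$ and $\mu>0$. Let $\Gamma>0$ be at least $\gamma\|F(\hat x,\cdot)\|_1$ and at least $\gamma\|F(x^0,\cdot)-\mu I\|_1$. Then every division with $\overline{\mathrm{area}}\,\Delta<\mu/\Gamma$ satisfies*
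$$e(\Delta)\le\frac{\Gamma\,(c^{\mathrm T}x^0-\min P)}{\mu}\;\overline{\mathrm{area}}\,\Delta.$$

*Proof.* For $0<t\le1$, put $x_t:=(1-t)\hat x+tx^0$. Apply Proposition 5 to $F(\hat x,\cdot)$ and to $F(x^0,\cdot)-\mu I$. This gives $F(x_t,A)\succeq(t\mu-\Gamma\operatorname{area}K)I$ for $A\in\mathcal W(K)$. By Proposition 2,
$$x_t\text{ is accepted on }K\text{ whenever }\Gamma\operatorname{area}K<t\mu.\tag{5}$$
Since $E(x_t)\succeq O$, it remains to let $t$ decrease to $(\Gamma/\mu)\,\overline{\mathrm{area}}\,\Delta$. □

The area is at most four times the square of the radius used in [15], so the first-order bound there becomes a second-order bound. For $p=1$, we recover the familiar losslessness of a single real parameter. For $p=2$, any division into $J$ convex pieces of equal area has error $O(1/J)$, even if the pieces are parallel strips.

## 4. A Matching Lower Bound

We begin with a problem whose error can be computed exactly in the plane.

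**Example 7.** Let $p\ge2$, and minimize the scalar $x$ subject to
$$F(x,\theta)=\begin{bmatrix}1&\theta^{\mathrm T}\\ \theta&\theta\theta^{\mathrm T}+xI_p\end{bmatrix}\succeq O\quad(\forall\theta\in\Theta).$$
Assumption 1 holds and $\min P=0$. The Schur complement of the first block of $F(x,A)$ has diagonal blocks $xI$ and off-diagonal blocks $-[A_i,A_k]/2$. For $p=2$, Proposition 2 and Lemma 3 give
$$e(\Delta)=\frac1{4\pi}\max_{K\in\Delta}\operatorname{ell}K.\tag{6}$$
For general $p$, a pair in $\mathcal W$ of a coordinate projection of $K$ extends to a tuple in $\mathcal W(K)$ by lifting its points. Principal submatrices then give $e(\Delta)\ge\overline{\mathrm{area}}\,\Delta/(4\pi)$. □

Combining this with Theorem 6 gives a necessary and sufficient condition for asymptotic exactness.

**Corollary 8.** *A sequence of divisions $\Delta_\nu$ of $\Theta$ satisfies $e(\Delta_\nu)\to0$ for every problem obeying Assumption 1 if and only if $\overline{\mathrm{area}}\,\Delta_\nu\to0$.* □

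At the optimum of Example 7, the constraint is singular for all $\theta$. One might expect such behavior to disappear under perturbation of the data. The next theorem shows that it need not.

We use the following elementary fact.

(C) *A noncommutative polynomial that vanishes at all scalar arguments is a linear combination of terms $(\text{word})\,[A_i,A_k]\,(\text{word})$. The coefficients can be chosen to depend linearly on the polynomial.*

Indeed, sort each word by a fixed sequence of adjacent transpositions. Each transposition produces one such term. The sorted polynomial vanishes at all scalars and is therefore zero.

**Theorem 9.** *Let $p\ge2$ and let $\Theta$ be arbitrary. Consider problems with $m=p+1$, $d_1=\dots=d_p=2$, and no constraint $E$. For a suitable $n$, there are a nonempty open set of data $(c,F)$ and a constant $c_0>0$ such that each problem in this set satisfies Assumption 1 and*
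$$e(\Delta)\ge c_0\,\overline{\mathrm{area}}\,\Delta\quad\text{for every division }\Delta.$$

*Proof.* Index rows and columns by $0,\dots,p$. Let $\mathcal P$ be the space of symmetric matrix polynomials of degree at most two in each variable. Let $\mathcal Q$ be the space of vector polynomials of degree at most one in each variable. Put
$$\bar v:=(1,\theta_1,\dots,\theta_p)^{\mathrm T},\qquad T(v):=\{vr^{\mathrm T}+rv^{\mathrm T}:r\in\mathcal Q\}.$$
For $0\ne v\in\mathcal Q$, the space $T(v)$ has dimension $\dim\mathcal Q$.

*Step 1: the annihilator of $T(v)$.* A *null evaluation* for $v$ is a functional $F\mapsto u^{\mathrm T}F(\theta)u$ with $\theta\in\Theta$ and $u\perp v(\theta)$. It vanishes on $T(v)$.

Conversely, suppose that all null evaluations for $\bar v$ vanish at $F\in\mathcal P$. Put $r_0:=F_{00}/2$ and $r_i:=F_{0i}-\theta_ir_0$. Testing with the span of the vectors $e_i-\theta_ie_0$ gives $F=\bar vr^{\mathrm T}+r\bar v^{\mathrm T}$. The entries
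$$F_{ii}=2\theta_ir_i,\qquad F_{0i}=r_i+\theta_ir_0,\qquad F_{ik}=\theta_ir_k+\theta_kr_i$$
show in turn that $r_i$, $r_0$, and $r_k$ have degree at most one in $\theta_i$. Thus $F\in T(\bar v)$.

We can therefore choose null evaluations $\zeta_a$ that form a basis of the annihilator of $T(\bar v)$. For $v$ near $\bar v$, project their vectors $u$ onto $v(\theta)^\perp$. This gives null evaluations $\zeta_a^v$, continuous in $v$, that form a basis of the annihilator of $T(v)$.

*Step 2: the problems and their optima.* Put $\bar\phi:=\sum\zeta_a$. Let $\bar\chi(F)$ be the multiple of $\int_\Theta\operatorname{tr}F\,d\theta$ for which $\bar\chi(\bar v\bar v^{\mathrm T})=1$. For linear functionals $(\phi,\chi)$ near $(\bar\phi,\bar\chi)$, consider
$$\text{minimize }\phi(F)\quad\text{subject to }F\in\mathcal P,\quad\chi(F)=1,\quad F\succeq O\text{ on }\Theta.\tag{7}$$
The feasible sets are uniformly bounded and contain a positive multiple of $I$.

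Parametrizing the hyperplane $\bar\chi=1$ puts the reference problem in the form $P$ with $n=\dim\mathcal P-1$. All nearby data $(c,F)$ again parametrize a problem (7), up to an additive constant in the objective, with $(\phi,\chi)$ near $(\bar\phi,\bar\chi)$. It therefore suffices to treat (7).

If $F\succeq O$ on $\Theta$ and $\bar\phi(F)=0$, then $F=\bar vr^{\mathrm T}+r\bar v^{\mathrm T}$ for some $r\in\mathcal Q$. Positivity forces $r=r_0\bar v$, and the degree bounds force $r_0$ to be constant. Thus $\bar v\bar v^{\mathrm T}$ is the unique optimum of the reference problem. Likewise, the quadratic form $r\mapsto\bar\phi(rr^{\mathrm T})$ has kernel $\mathbb R\bar v$.

Let $v$ minimize $\phi(rr^{\mathrm T})$ subject to $\chi(rr^{\mathrm T})=1$, and let $\rho$ be the minimum. With a suitable sign, $v$ is near $\bar v$, and $\rho$ is near zero. The functional $\phi':=\phi-\rho\chi$ is nonnegative on all $rr^{\mathrm T}$ and zero at $vv^{\mathrm T}$, so it vanishes on $T(v)$. Hence $\phi'=\sum\lambda_a\zeta_a^v$ with each $\lambda_a$ near one. It follows that $vv^{\mathrm T}$ solves (7), and that a feasible $F$ exceeds the optimal value by $\epsilon:=\phi'(F)$.

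*Step 3: nearly optimal points are nearly squares.* By compactness, $F$ is as close to $\bar v\bar v^{\mathrm T}$ as we wish, provided that the neighborhood of the data is small and $\epsilon\le\epsilon_0$ for a small $\epsilon_0>0$. The inverse function theorem then gives $F=rr^{\mathrm T}+F'$, with $r$ near $\bar v$ and $F'$ in a fixed complement of $T(\bar v)$.

On this complement, $|F'|:=\sum|\zeta_a(F')|$ is a norm. We have $\zeta_a^r(F')=\zeta_a^r(F)\ge0$. Since $\phi'$ is near $\sum\zeta_a^r$, and $\zeta_a^r$ is near $\zeta_a$,
$$\epsilon\ge\phi'(F')\ge\sum_a|\zeta_a^r(F')|-\tfrac14|F'|\ge\tfrac12|F'|.$$

*Step 4: testing a subregion.* Suppose that $F$ is accepted on $K$, and that $\operatorname{area}K$ is attained in the plane $(\theta_i,\theta_k)$. By Lemma 3, some $A\in\mathcal W(K)$ has $\|[A_i,A_k]\|\ge\operatorname{area}K/(2\pi)$. By the same lemma, all commutators $[A_l,A_{l'}]$ have norm at most $\operatorname{area}K$. Put
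$$u:=r_0(e_i+\mathrm ie_k)-(r_i+\mathrm ir_k)e_0,\qquad\Psi_r(A):=u(A)^*\,(rr^{\mathrm T})(A)\,u(A).$$
Since $r^{\mathrm T}u=0$, the polynomial $\Psi_r$ vanishes at scalar arguments. Direct multiplication gives $\Psi_{\bar v}(A)=-\mathrm i[A_i,A_k]$, whose spectrum is symmetric about zero.

Apply (C) to $\Psi_r-\Psi_{\bar v}$. If $r$ is close enough to $\bar v$, uniformly in $K$, then $\Psi_r(A)$ has an eigenvalue at most $-\operatorname{area}K/(4\pi)$. On the other hand, $F(A)\succeq O$ and Step 3 give $\Psi_r(A)\succeq-C\epsilon I$, with $C$ independent of $K$ and the data. Hence $\epsilon\ge\operatorname{area}K/(4\pi C)$.

In the remaining case $\epsilon>\epsilon_0$, the assertion follows from $\operatorname{area}K\le\operatorname{area}\Theta$. □

On this open set, the error is therefore comparable to $\overline{\mathrm{area}}\,\Delta$ for all divisions of small area. No finite division is exact, and an adaptive rule cannot afford to leave even one subregion of large area.

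## 5. Optimal Division for Two Parameters

In this section, $p=2$ and Assumption 1 holds.

### 5.1. A curvature integral

Fix an optimal $\hat x$ and write $\hat F:=F(\hat x,\cdot)$. Let $\Theta^\circ$ be the set of interior points of $\Theta$ at which $\hat F$ has its maximal rank. It is open and has full measure in $\Theta$. With $^+$ denoting the pseudoinverse, define on $\Theta^\circ$ the skew-symmetric matrix
$$\Xi:=(\partial_1\hat F)\hat F^+(\partial_2\hat F)-(\partial_2\hat F)\hat F^+(\partial_1\hat F).$$
For a strictly feasible $x$, put
$$\omega_{\hat x,x}(\theta):=\max\{|u^*\Xi(\theta)u|:\ u\in\mathbb C^m,\ \hat F(\theta)u=0,\ u^*F(x,\theta)u\le1\}.$$
The constant of interest is
$$\Lambda:=\inf_{\hat x,\,x}\ (c^{\mathrm T}x-\min P)\int_\Theta\omega_{\hat x,x}(\theta)\,d\theta,\tag{8}$$
where $\hat x$ ranges over optimal points and $x$ over strictly feasible points.

At a point of $\Theta^\circ$, let the columns of $U$ be an orthonormal basis of $\ker\hat F$. Put
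$$S_{ik}:=U^{\mathrm T}\big(\tfrac12\partial_i\partial_k\hat F-(\partial_i\hat F)\hat F^+(\partial_k\hat F)\big)U.$$
Decompose $\mathbb R^m$ into the range and kernel of $\hat F$ at this point. Since the rank is locally constant, the Schur complement of the range block vanishes nearby. Its terms of degrees one and two give
$$U^{\mathrm T}(\partial_i\hat F)U=O,\qquad S_{11}=S_{22}=O,\qquad S_{12}=-S_{21}=-\tfrac12U^{\mathrm T}\Xi U.\tag{9}$$
The identities $S_{ii}=O$ and the Cauchy–Schwarz inequality show that $U^{\mathrm T}\Xi U$ is bounded on $\Theta^\circ$. Thus $\omega_{\hat x,x}$ is bounded and continuous there, and $\Lambda<\infty$.

### 5.2. The asymptotically best error

We first recall Fejes Tóth's inequality [6].

**Lemma 10.** *If a square $D$ is divided into $J$ convex polygons, each with $\operatorname{ell}K\le a$, then $|D|\le(3\sqrt3/2\pi)\,aJ$.*

*Proof.* A $k$-gon in an ellipse of area $a$ has area at most $(a/2\pi)\,k\sin(2\pi/k)$. This is increasing and concave in $k\ge3$. At each point where corners of the polygons meet, their angles average at most $2\pi/3$. Summing all angles shows that the mean of $k$ is at most six. Jensen's inequality completes the proof. □

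The next lemma constructs good divisions.

**Lemma 11.** *Let $\hat x$ be optimal and $x$ strictly feasible, and put $\omega=\omega_{\hat x,x}$. There are divisions of arbitrarily small maximum radius for which $J(\Delta)e(\Delta)$ is at most any prescribed number greater than*
$$\frac{c^{\mathrm T}x-\min P}{6\sqrt3}\int_\Theta\omega\,d\theta.$$

*Proof.* Fix $\delta>0$ and put $x_t:=(1-t)\hat x+tx$. Let $K$ have diameter $O(\sqrt t)$ and contain a point $\theta$ of a fixed compact subset of $\Theta^\circ$. For $A\in\mathcal W(K)$, expand $F(x_t,A)$ in $B_i:=A_i-\theta_iI=O(\sqrt t)$.

The block corresponding to the range of $\hat F(\theta)$ is positive definite for small $t$. By (9), its Schur complement is
$$t\,U^{\mathrm T}F(x,\theta)U\otimes I+\sum_{i,k}S_{ik}\otimes B_iB_k+O(t^{3/2}).$$
The sum equals $-\frac12U^{\mathrm T}\Xi U\otimes[A_1,A_2]$. The remainder is uniform in $\theta$ and in the size of $A$. By Lemma 3 and Proposition 2, for all small $t$, the point $x_t$ is accepted on $K$ whenever
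$$(\omega(\theta)+\delta)\operatorname{ell}K\le4\pi t.\tag{10}$$

Choose finitely many closed squares $D_l\subset\Theta^\circ$ from a fine grid, and put $\omega_l:=\delta+\max_{D_l}\omega$. We can arrange that the rest of $\Theta$ has area less than $\delta$, and that $\sum\omega_l|D_l|\le\int\omega+O(\delta)$.

Cut $D_l$ by a honeycomb of regular hexagons of area $6\sqrt3\,t/\omega_l$. Their circumscribed discs have area $4\pi t/\omega_l$, so all the pieces satisfy (10). The rest of $\Theta$ is a finite union of convex polygons. Cut these by a square grid with cells of area $t\mu/(2\Gamma)$, where $\mu$ and $\Gamma$ come from Theorem 6 with $x^0=x$. By (5), $x_t$ is accepted on these pieces as well.

The resulting division has maximum radius $O(\sqrt t)$ and satisfies
$$e(\Delta)\le t\,(c^{\mathrm T}x-\min P),\qquad J(\Delta)\le\frac{\int\omega+O(\delta)}{6\sqrt3\,t}+O(t^{-1/2}).$$
The constant in $O(\delta)$ does not depend on $\delta$. Take $\delta$ small and then $t$ small. □

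The converse must cover subregions of arbitrary eccentricity. For this purpose, we build polynomial test vectors from the inverse of the constraint matrix.

**Lemma 12.** *Let $\Delta_\nu$ be divisions whose maximum radii tend to zero, and put $J_\nu:=J(\Delta_\nu)$. Let $x_\nu$ be strictly feasible for $P$ and feasible for $P(\Delta_\nu)$. Suppose that $x_\nu$ converges to an optimal point $\hat x$, and that $F(x_\nu,\theta)\succeq(\mu'/J_\nu)I$ on $\Theta$ for a fixed $\mu'>0$. Then*
$$\liminf_\nu\frac1{J_\nu}\int_\Theta\omega_{\hat x,x_\nu}\,d\theta\le6\sqrt3.$$

*Proof.* *Step 1: a limit of the inverses.* Put $F_\nu:=F(x_\nu,\cdot)$ and
$$X_\nu:=F_\nu^{-1}/J_\nu,\qquad g_\nu:=\det F_\nu\big/\max_\Theta\det F_\nu,\qquad N_\nu:=g_\nu X_\nu.$$
Both $g_\nu$ and $N_\nu$ are polynomials of bounded degree and are uniformly bounded on $\Theta$. Passing to a subsequence, we may assume $g_\nu\to g\ne0$ and $N_\nu\to N$ coefficientwise. From $F_\nu N_\nu=g_\nu I/J_\nu$ and $J_\nu\to\infty$, we obtain $\hat FN=O$.

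Let $\Theta':=\{\theta\in\Theta^\circ:g(\theta)>0\}$, which is open and of full measure. There, $X_\nu\to X:=N/g\succeq O$, and the range of $X$ lies in $\ker\hat F$. The function $\sigma:=\|X^{1/2}\Xi X^{1/2}\|$ is bounded and continuous on $\Theta'$.

Put $Z_\nu:=(J_\nu U^{\mathrm T}F_\nu U)^{-1}$. Then
$$\omega_{\hat x,x_\nu}/J_\nu=\|Z_\nu^{1/2}U^{\mathrm T}\Xi UZ_\nu^{1/2}\|,\qquad Z_\nu\preceq U^{\mathrm T}X_\nu U.$$
The displayed norm is continuous and monotone in the positive semidefinite matrix $Z_\nu$. Hence $\omega_{\hat x,x_\nu}/J_\nu$ is uniformly bounded, and its pointwise upper limit is at most $\sigma$. By Fatou's lemma, it suffices to prove $\int\sigma\le6\sqrt3$.

*Step 2: a local bound.* Let $\theta^0\in\Theta'$ and $0<\sigma'<\sigma(\theta^0)$. We claim that, for some disc centered at $\theta^0$ and all large $\nu$, every $K\in\Delta_\nu$ inside the disc satisfies
$$\operatorname{ell}K\le\frac{4\pi}{\sigma'J_\nu}.\tag{11}$$

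An extremal eigenvector of $X^{1/2}\Xi X^{1/2}$ lies in the range of $X^{1/2}$. We can therefore choose $\xi\in\mathbb C^m$ so that the polynomials $u:=N\xi$ and $h:=g\,\xi^*N\xi$ satisfy $h=1$ and $|u^*\Xi u|=\sigma$ at $\theta^0$. Define $u_\nu$ and $h_\nu$ in the same way from $N_\nu$ and $g_\nu$. Then $u_\nu^*F_\nu u_\nu=h_\nu/J_\nu$. Consequently,
$$\Psi_\nu(A):=u_\nu(A)^*F_\nu(A)u_\nu(A)-h_\nu(A)/J_\nu$$
vanishes at scalar arguments. It converges coefficientwise to $\Psi(A):=u(A)^*\hat F(A)u(A)$.

Expand $\Psi$ in $B_i:=A_i-\theta^0_iI$. We have $\hat Fu\equiv0$, and hence $\hat F\partial_ku=-(\partial_k\hat F)u$. The coefficient of $B_iB_k$, evaluated at $\theta^0$, is
$$\begin{aligned}&\tfrac12u^*(\partial_i\partial_k\hat F)u+(\partial_iu)^*(\partial_k\hat F)u+u^*(\partial_i\hat F)\partial_ku+(\partial_iu)^*\hat F\partial_ku\\&\qquad=u^*\big(\tfrac12\partial_i\partial_k\hat F-(\partial_i\hat F)\hat F^+(\partial_k\hat F)\big)u.\end{aligned}$$
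By (9), the quadratic part of $\Psi$ is $-\frac12(u^*\Xi u)(\theta^0)[A_1,A_2]$.

Let $K$ lie within distance $\rho$ of $\theta^0$. Apply (C) in the variables $B_i$. For $A\in\mathcal W(K)$, we obtain
$$\big\|\Psi_\nu(A)+\tfrac12(u^*\Xi u)(\theta^0)[A_1,A_2]\big\|\le(O(\rho)+o(1))\,\|[A_1,A_2]\|,$$
where $o(1)$ refers to $\nu\to\infty$. Acceptance of $x_\nu$ on $K$ gives
$$\Psi_\nu(A)\succeq-h_\nu(A)/J_\nu\succeq-(1+O(\rho)+o(1))I/J_\nu.$$
The number $(u^*\Xi u)(\theta^0)$ is purely imaginary, so its product with $[A_1,A_2]$ is Hermitian with symmetric spectrum. Choosing the extremal $A$ of Lemma 3 gives
$$\big(\sigma(\theta^0)-O(\rho)-o(1)\big)\frac{\operatorname{ell}K}{4\pi}\le\frac{1+O(\rho)+o(1)}{J_\nu}.$$
This proves (11) for small $\rho$.

*Step 3: counting.* Fix $\delta>0$. Take a compact subset of $\{\theta\in\Theta':\sigma>0\}$ that carries almost all of $\int\sigma$. Cover it by finitely many open discs in $\Theta'$ as in Step 2, on each of which $\sigma'$ is uniformly close to $\sigma$. Take the squares of a fine grid that meet the compact set, and shrink them slightly.

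This yields pairwise disjoint closed squares $D_l$, each inside one of the discs, whose corresponding numbers $\sigma'_l$ satisfy $\sum\sigma_l'|D_l|\ge\int\sigma-\delta$. For large $\nu$, each subregion meets at most one $D_l$. If it does, it satisfies (11) with $\sigma'_l$.

Apply Lemma 10 to the intersections of the subregions with $D_l$. At least $\sigma_l'|D_l|J_\nu/(6\sqrt3)$ subregions meet $D_l$. Summation over $l$ gives $\sum\sigma_l'|D_l|\le6\sqrt3$. Now let $\delta\to0$. □

**Theorem 13.** *Let $p=2$, suppose that Assumption 1 holds, and define $\Lambda$ by (8). Every sequence of divisions whose maximum radii tend to zero satisfies*
$$\liminf_\nu J(\Delta_\nu)\,e(\Delta_\nu)\ge\frac\Lambda{6\sqrt3}.$$
*For some such sequence, $J(\Delta_\nu)e(\Delta_\nu)$ converges to $\Lambda/(6\sqrt3)$.*

*Proof.* Passing to a subsequence, we may suppose that $J_\nu e(\Delta_\nu)\to L<\infty$. Fix $\delta>0$ and a strictly feasible $x^0$. By (5) with $t=1$, the point $x^0$ is feasible for $P(\Delta_\nu)$ when $\nu$ is large.

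Take a feasible $x'_\nu$ within $\delta/J_\nu$ of the infimum of $P(\Delta_\nu)$, and put
$$x_\nu:=(1-\delta/J_\nu)x_\nu'+(\delta/J_\nu)x^0.$$
Then $\limsup J_\nu(c^{\mathrm T}x_\nu-\min P)\le L+O(\delta)$. By Assumption 1(b), a subsequence converges to an optimal $\hat x$, and Lemma 12 applies to it. The definition (8) gives
$$\Lambda\le J_\nu(c^{\mathrm T}x_\nu-\min P)\cdot\frac1{J_\nu}\int_\Theta\omega_{\hat x,x_\nu}\,d\theta.$$
Hence $\Lambda\le6\sqrt3\,(L+O(\delta))$, which proves the inequality. Attainment follows from Lemma 11, applied to a minimizing sequence in (8). □

Neither uniqueness of the optimum nor strict complementarity is needed. We have $\Lambda=0$ if some optimal $\hat x$ makes $\dim\ker F(\hat x,\theta)\le1$ at some $\theta$. In that case, the theorem only says that the error $o(1/J)$ is attainable. We have $\Lambda>0$ on the open set of Theorem 9, because $\overline{\mathrm{area}}\,\Delta\ge|\Theta|/J(\Delta)$.

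## 6. Examples

Consider first Example 7 with $p=2$. Here $\omega=1/x$ and $\Lambda=|\Theta|$. By (6), a triangle, a parallelogram, and a regular hexagon of area $a$ cause the errors
$$\frac a{3\sqrt3},\qquad\frac a8,\qquad\frac a{6\sqrt3},$$
respectively.

The ranking changes if we count LMIs instead of subregions. A $k$-gon satisfies $|K|\le(k/2\pi)\operatorname{ell}K$. Therefore every division with $L$ vertex LMIs in total has error at least $|\Theta|/(2L)$ for this problem. A division into parallelograms of equal area attains this bound.

The next example shows that the restriction on the radius in Theorem 13 cannot be removed.

**Example 14.** Let $\Theta=[-1,1]^2$, let $T_d$ be the Chebyshev polynomial of degree $d$, and put $v:=(1,T_d(\theta_1),\theta_2)^{\mathrm T}$. Minimize $x$ subject to
$$F(x,\theta)=vv^{\mathrm T}+x\operatorname{diag}(0,1,1)\succeq O\quad(\forall\theta\in\Theta).$$
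The optimum is $\hat x=0$. For $u\in\ker\hat F$,
$$u^*\Xi u=T_d'(\theta_1)(\bar u_1u_2-\bar u_2u_1),\qquad u^*F(x,\theta)u=x(|u_1|^2+|u_2|^2).$$
Hence $\omega=|T_d'(\theta_1)|/x$ and $\Lambda=4d$. Every sequence of divisions of vanishing radius thus has
$$\liminf J(\Delta)e(\Delta)\ge\frac{2d}{3\sqrt3}.$$

Now cut only the $\theta_2$-interval, into $J$ equal parts. As in Example 7, $F(x,A)\succ O$ whenever $x>\|[T_d(A_1),A_2]\|/2$. On each strip, $\|T_d(A_1)\|\le1$, and $A_2$ is within $1/J$ of a multiple of the identity. Therefore $Je(\Delta)\le1$.

For $d\ge3$, the strips are asymptotically better than every division of vanishing radius, by a factor that grows at least linearly in $d$. □

## 7. Conclusion

Under strict feasibility and bounded level sets, the error of the region-dividing approach is bounded by a constant times the largest projected area of a subregion, once that area is small. With at least two parameters, this order is attained for every division on an open set of problems. With exactly two parameters, hexagonal divisions are asymptotically optimal among divisions of vanishing radius, and their constant is given by (8).

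We have not tried to make the constant $\gamma$ of Proposition 5 small. The best asymptotic constant for three or more parameters remains open. So does the best constant when long subregions are allowed, which Example 14 shows can be different.
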